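# Existence and nonexistence of gap functions for Pareto solutions of generalized vector quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a vector quasivariational inequality in $\mathbb R^n$ with $l$ criteria, a continuous constraint map with compact convex values, and an upper semicontinuous operator with compact values. Its weak solutions are known to be the zeros of a max–min gap function. We determine when its Pareto solutions are the zeros of some Borel function. This holds for all data in all finite dimensions exactly when $l=1$ for general compact values, $l\le2$ for convex values, and $l\le3$ for products of convex sets. Beyond these thresholds the solution set can meet an arc in any analytic set. This happens even for the subdifferential of a piecewise linear convex map $\mathbb R^7\to\mathbb R^4$. For two criteria and convex values, the worst-case Baire class of a gap function grows linearly with $n$, and in Hilbert space there may be no Borel gap function.

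*MSC2020:* primary 49J40; secondary 90C29, 03E15, 52A20.

*Keywords:* generalized vector quasivariational inequality, gap function, Pareto solution, analytic set, facial reduction.

## 1. Introduction

Vector variational inequalities go back to Giannessi [1980]. They come in two forms: the weak problem excludes a strict improvement of all criteria, and the Pareto problem excludes an improvement of one criterion at no cost to the others. A gap function turns such a problem into an optimization problem, whose optimal value zero is attained exactly at the solutions.

Chen et al. [2000] constructed set-valued gap functions for single-valued operators. Real-valued gap functions for set-valued operators were studied by Yang and Yao [2002], Li and He [2005], and Li and Mastroeni [2010]. Long and Huang [2008] allowed the constraint set to move. They defined the notion of a gap function for both the weak and the Pareto problem, and proved that a max–min function is a gap function for the weak one. For the Pareto problem they obtained only one implication: the function vanishes at every solution. This leaves the question whether a better formula would give both implications.

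In special cases the Pareto solution set is well understood. For a single-valued operator it can be recognized by the test of Benson [1978]. It is described by positive weights if in addition the constraints are polyhedral [Lee and Yen 2001], and it is semialgebraic for polynomial data [Hieu 2020]. We know of no corresponding result for general set-valued operators.

We answer the question under the very mild requirement that the gap function be Borel measurable. This admits all semicontinuous functions, and everything obtained from them by limits of sequences. In $\mathbb R^n$, for a continuous compact convex-valued constraint map and an upper semicontinuous compact-valued operator, the answer is as follows.

| Values of the operator | A Borel gap function always exists | It can fail to exist |
|---|---|---|
| compact | $l=1$ | $l\ge2$ |
| compact and convex | $l\le2$ | $l\ge3$ |
| products of compact convex sets | $l\le3$ | $l\ge4$ |

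In the first two rows failure begins exactly in dimension three, or in dimension four if the constraint set is fixed. The last row fails already for subdifferentials of convex functions. Thus monotonicity does not help, and in these examples no Borel condition of Minty type can characterize the solutions either. For two criteria and convex values, we show that the Baire class needed is of order $n$ in the worst case.

Section 2 contains the positive results. They rest on lexicographic separation (see [Martínez-Legaz 1988]) and on a procedure modeled on the facial reduction of Borwein and Wolkowicz [1981], applied here to the set of operators. Section 3 contains the negative results. Encoding a set by segments attached to a strictly convex curve is a familiar device in the descriptive theory of extreme and exposed points; for that subject see [Holický and Komínek 2000]. The facts we use from descriptive set theory are in [Kechris 1995].

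## 2. Gap functions for Pareto solutions

We order $\mathbb R^l$ by $\mathbb R^l_+$, and write $t_1,\dots,t_l$ for the rows of $t\in L(\mathbb R^n,\mathbb R^l)$. Put
$$F(t,x,y)=t\,\eta(y,x)+h(y,x).$$
Throughout this section we assume the following.

- **(A1)** $E\subset\mathbb R^n$ is nonempty, compact and convex. The map $K:E\to2^E$ has nonempty compact convex values and is continuous in the Hausdorff metric.
- **(A2)** $T:E\to2^{L(\mathbb R^n,\mathbb R^l)}$ is upper semicontinuous with nonempty compact values.
- **(A3)** $\eta:E\times E\to\mathbb R^n$ and $h:E\times E\to\mathbb R^l$ are continuous and vanish on the diagonal. For $t\in T(x)$, each component of $F(t,x,\cdot)$ is convex.

The set $S=\{x\in E:x\in K(x)\}$ is compact. We consider two problems.

(I) Find $x\in S$ and $t\in T(x)$ such that
$$F(t,x,y)\notin-\operatorname{int}\mathbb R^l_+\quad\text{for all }y\in K(x).\tag{1}$$

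(II) Find $x\in S$ and $t\in T(x)$ such that
$$F(t,x,y)\notin-\mathbb R^l_+\setminus\{0\}\quad\text{for all }y\in K(x).\tag{2}$$

We call $(x,t)$ a *Pareto pair* if it solves (II), and denote by $\mathrm{Sol}$ the set of all $x$ occurring in such pairs. The problem is in *standard form* if $\eta(y,x)=y-x$ and $h=0$. The operator has *product values* if $T(x)=T_1(x)\times\dots\times T_l(x)$ with each $T_i(x)$ convex.

**Remark 2.1.** These are the problems of [Long and Huang 2008, Section 2], with $T(x)$ written for $T(x,x)$. For constant $K$ they reduce to those of [Li and He 2005], and for constant $K$ in standard form to those of [Yang and Yao 2002]. The gap function of Long and Huang for (I) is
$$\varphi(x)=\max_{t\in T(x)}\ \min_{y\in K(x)}\ \max_{1\le i\le l}F_i(t,x,y).$$

**Definition 2.1** ([Long and Huang 2008]). A *gap function* for (II) is a function $\phi:S\to(-\infty,0]$ whose zero set is $\mathrm{Sol}$.

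A Borel gap function exists if and only if $\mathrm{Sol}$ is Borel, since one may then take $\mathbf 1_{\mathrm{Sol}}-1$.

A map between separable metrizable spaces is *of class $k$* if preimages of open sets are $\mathbf\Sigma^0_{k+1}$. For real functions this is the usual Baire class [Kechris 1995, Section 24]. The composition of maps of classes $j$ and $k$ is of class $j+k$.

We give the compact subsets of a compact metric space the Vietoris topology, with $\varnothing$ isolated. A set-valued map $\Phi$ with closed graph into such a space is of class $1$. Indeed, for open $U$ the set $\{x:\Phi(x)\subset U\}$ is open, and $\{x:\Phi(x)\cap U\ne\varnothing\}$ is $F_\sigma$.

The first lemma is Benson's test.

**Lemma 2.1.** *The Pareto pairs form a $G_\delta$ set, so $\mathrm{Sol}$ is analytic. If $T$ is single-valued, then (II) has a lower semicontinuous gap function.*

*Proof.* On the compact set $\{(x,t):x\in S,\ t\in T(x)\}$ define
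$$\psi(x,t)=\min\Big\{\sum_iF_i(t,x,y):\ y\in K(x),\ F(t,x,y)\le0\Big\}.$$
The feasible set contains $x$, lies in $E$, and has closed graph in $(x,t)$. Hence $\psi\le0$ and $\psi$ is lower semicontinuous. Its zeros are exactly the Pareto pairs, and they form the set $\bigcap_m\{\psi>-1/m\}$. If $T$ is single-valued, take $\phi(x)=\psi(x,T(x))$. □

The difficulty is therefore to eliminate $t$. Write $z\succ0$ if $z\neq0$ and its first nonzero coordinate is positive, and $z\succeq0$ if $z\succ0$ or $z=0$. Call a matrix *admissible* if all its columns are $\succ0$. The first assertion below is the known lexicographic description of efficiency.

**Lemma 2.2.** *Let $0\in Z\subset\mathbb R^l$, with $Z+\mathbb R^l_+$ convex. Then $Z\cap(-\mathbb R^l_+)=\{0\}$ if and only if there is an admissible matrix $\Lambda$ such that $\Lambda z\succeq0$ for all $z\in Z$. Moreover:*

(i) *if $l=2$, then $\Lambda$ can be taken to be either one positive row or a permutation matrix;*

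(ii) *if $l=3$, then $\Lambda$ can be taken to be $\Lambda_0\operatorname{diag}(\alpha)$, where $\alpha\in(0,\infty)^3$ and $\Lambda_0$ is admissible, with at most three rows and with entries in $\{0,\pm1\}$.*

*Proof.* An admissible matrix sends each element of $-\mathbb R^l_+\setminus\{0\}$ to a lexicographically negative vector. This proves sufficiency.

Conversely, let $P_0$ be the convex cone generated by $Z+\mathbb R^l_+$. It contains $\mathbb R^l_+$ and meets $-\mathbb R^l_+$ only at $0$. As long as $P_j$ is not a linear subspace, choose a linear form $\lambda^{j+1}$ that is nonnegative and not identically zero on $P_j$, and put $P_{j+1}=P_j\cap\ker\lambda^{j+1}$. The process ends with a subspace $P_k$. The matrix $\Lambda$ with rows $\lambda^1,\dots,\lambda^k$ has independent rows, and $\Lambda z\succeq0$ on $P_0$. Since $-e_i\notin P_0$, we have $e_i\notin P_k$. Hence $\Lambda e_i\succ0$.

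Both properties of $\Lambda$ survive multiplying a row by a positive number and adding a multiple of a row to a later row. We may also delete final rows as long as the matrix stays admissible. The row $\lambda^1$ is nonnegative and nonzero. If it is positive, we keep only this row. For $l=2$, the only other possibility is that $\lambda^1$ is a multiple of a unit vector, and then row operations give a permutation matrix. This proves (i).

For (ii) we may also rescale columns by positive numbers. A positive first row becomes $(1,1,1)$. If $\lambda^1$ has one positive entry, clear its column in the later rows and treat the other two columns as in (i).

In the remaining case we may assume that $\lambda^1=(1,1,0)$ and $\lambda^2=(\beta,0,c)$, with $\beta\in\{0,\pm1\}$ and $c\ge0$. If $c>0$, rescale the third column to get $c=1$, and keep two rows. If $c=0$, then $\beta=\pm1$ and the third row reduces to $(0,0,1)$. □

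Next we decide whether a convex set of matrices contains one that is lexicographically nonnegative on a given set. Let $Q$ and $B$ be compact subsets of fixed closed balls in $L(\mathbb R^N,\mathbb R^k)$ and $\mathbb R^N$, respectively. For $1\le i\le k$ define
$$B_i(Q)=\{b\in B:\ q_jb=0\text{ for all }q\in Q\text{ and all }j<i\},$$
and put
$$D(Q,B)=\{q\in Q:\ q_ib\ge0\text{ for all }i\text{ and all }b\in B_i(Q)\}.$$
Set $Q^0=Q$ and $Q^{m+1}=D(Q^m,B)$.

**Lemma 2.3.** *The map $(Q,B)\mapsto(Q^m,B)$ is of class $2m$. If $Q$ is convex and $\dim Q\le d$, then*
$$Q^{d+1}\ne\varnothing\iff\text{some }q\in Q\text{ satisfies }qb\succeq0\text{ for all }b\in B.$$

*Proof.* Every point of a Vietoris limit is a limit of points of the approximating sets. Therefore the maps $(Q,B)\mapsto B_i(Q)$ have closed graphs. For the same reason, so does
$$(Q,B_1,\dots,B_k)\mapsto\{q\in Q:\ q_i\ge0\text{ on }B_i\text{ for all }i\}.$$
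Thus one step of the procedure is of class $2$.

A matrix $q\in Q$ with $qb\succeq0$ on $B$ survives every step, which proves one implication.

Suppose that $Q^{d+1}\neq\varnothing$. The convex sets $Q^0\supset\dots\supset Q^{d+1}$ have dimensions in $\{0,\dots,d\}$. So $Q^m$ and $Q^{m+1}$ have the same affine hull for some $m\le d$, and then $B_i(Q^m)=B_i(Q^{m+1})$ for all $i$.

Take $q$ in the relative interior of $Q^{m+1}$, and let $b\in B$. If $b$ is annihilated by all of $Q^{m+1}$, then $qb=0$. Otherwise let $i$ be the first index for which $q'\mapsto q'_ib$ is not identically zero on $Q^{m+1}$. Then $b\in B_i(Q^{m+1})=B_i(Q^m)$, so this linear function is nonnegative on $Q^{m+1}$. It is therefore positive at $q$, and $qb\succ0$. □

**Theorem 2.1.** *Assume (A1)–(A3).*

(i) *If $l=1$, then $\mathrm{Sol}$ is closed.*

(ii) *If $l=2$ and $T$ has convex values, then (II) has a gap function of Baire class at most $4n+3$.*

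(iii) *If $l=3$ and $T$ has product values, then (II) has a Borel gap function.*

*Proof.* By (A3), Lemma 2.2 applies to $Z=F(t,x,K(x))$ for $x\in S$ and $t\in T(x)$. Write $[t,I]$ for the block matrix, and put
$$B(x)=\{(\eta(y,x),h(y,x)):y\in K(x)\}\subset\mathbb R^{n+l}.$$
Then $B$ is continuous and $Z=[t,I]B(x)$.

For $r\in\mathbb N$, let $S_r$ be the set of $x\in S$ for which there are $t\in T(x)$ and $\lambda\in[1/r,r]^l$ with $\lambda\cdot F(t,x,y)\ge0$ on $K(x)$. It is closed, because $T$ has compact graph and $K$ is lower semicontinuous. For $l=1$ we have $\mathrm{Sol}=S_1$, which gives (i).

Let $l=2$. By Lemma 2.2(i), $\mathrm{Sol}$ is the union of the $F_\sigma$ set $\bigcup_rS_r$ and two further sets, one for each permutation matrix $\Lambda$. The set for $\Lambda$ consists of those $x$ for which
$$Q(x)=\{\Lambda[t,I]:t\in T(x)\}$$
contains a matrix that is $\succeq0$ on $B(x)$. The map $x\mapsto(Q(x),B(x))$ is of class $1$, and $Q(x)$ is convex of dimension at most $2n$. By Lemma 2.3, the indicator of this set is of class $1+2(2n+1)=4n+3$. Hence $\mathbf 1_{\mathrm{Sol}}-1$ is of class $4n+3$.

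Let $l=3$. For each of the finitely many matrices $\Lambda_0$ in Lemma 2.2(ii), and each $r\in\mathbb N$, put
$$Q(x)=\{\Lambda_0\operatorname{diag}(\alpha)[t,I]:\ \alpha\in[1/r,r]^3,\ t\in T(x)\}.$$
The rows of $\operatorname{diag}(\alpha)[t,I]$ range independently over the convex sets $[1/r,r]\cdot(T_i(x)\times\{e_i\})$. So $Q(x)$ is convex, and $Q$ has compact graph. By Lemmas 2.2 and 2.3, $\mathrm{Sol}$ is a countable union of Borel sets. This completes the proof. □

In low dimensions the number of criteria is irrelevant.

**Theorem 2.2.** *Assume (A1) and (A2), and let (II) be in standard form. Then (II) has a Borel gap function in each of the following cases:*

(i) *$n\le2$;*

(ii) *$n=3$ and $K$ is constant;*

(iii) *every value $K(x)$ is semialgebraic.*

*Proof.* Let $P_x$ be the cone generated by $K(x)-x$. For $t\in T(x)$, the pair $(x,t)$ is a Pareto pair exactly when no $d\in P_x$ satisfies $td\le0$ and $td\neq0$. If $P_x$ is semialgebraic, this condition on $t$ is semialgebraic by the Tarski–Seidenberg theorem. The Pareto pairs over $x$ then form a $\sigma$-compact set.

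The Arsenin–Kunugui theorem [Kechris 1995, Theorem 18.18] states that a Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection. By Lemma 2.1, it suffices to show that $P_x$ is semialgebraic for all but countably many $x\in S$.

This is clear in case (iii). It also holds in case (i), since every convex cone of dimension at most two is semialgebraic.

In case (ii) we may therefore assume that $K$ has interior points. The normal cones of $K$ at distinct points have disjoint interiors, so only countably many are three-dimensional. At any other point $x$ the normal cone is polyhedral, and so is its polar $\overline{P_x}$. Then $P_x$ is the union of $\operatorname{int}\overline{P_x}$ and finitely many convex cones of dimension at most two. Hence it is semialgebraic. □

## 3. Nonexistence theorems for gap functions

All problems in this section are in standard form. In finite dimensions they satisfy (A1)–(A3). When the constraint set $K$ is constant, we take $E=K$.

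Every interval contains an analytic set that is not Borel [Kechris 1995, Theorem 14.2]. We encode such sets as follows.

**Lemma 3.1.** *Let $M\subset\mathbb R^n$ be compact and $A\subset M$ analytic. There is a compact set $R\subset M\times[1,2]\times[0,1]$, containing $M\times[1,2]\times\{0\}$, with the following property. Call $s\in[1,2]$ free at $x$ if $(x,s,r)\notin R$ for all $r>0$. Then $x\in A$ if and only if some $s$ is free at $x$.*

*Proof.* The set $A$ is the projection of a $G_\delta$ set $H\subset M\times[1,2]$ [Kechris 1995, 14.3]. Write the complement of $H$ as a union of compact sets $H_m$, $m\ge1$, and take
$$R=(M\times[1,2]\times\{0\})\cup\bigcup_m\,(H_m\times\{1/m\}).$$
This set is compact, and $s$ is free at $x$ exactly when $(x,s)\in H$. □

**Theorem 3.1.** (i) *Let $E$ be the closed unit ball of $\mathbb R^3$, and let $A\subset\operatorname{int}E$ be analytic. There are a Lipschitz map $K$, with $x\in K(x)$ for all $x$, and a constant operator $T$, whose value is a line segment in $L(\mathbb R^3,\mathbb R^3)$, such that*
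$$\mathrm{Sol}=A\cup\partial E.$$

(ii) *Let $A\subset[0,1]$ be analytic, and put $p(\xi)=(0,0,\xi^2,\xi)$. There are a fixed compact convex set $K\subset\mathbb R^4$ containing $p([0,1])$, and a Lipschitz operator $T$ whose values are line segments in $L(\mathbb R^4,\mathbb R^3)$, such that*
$$p(\xi)\in\mathrm{Sol}\iff\xi\in A.$$

(iii) *Both statements hold with two criteria if the segments are replaced by arcs of a parabola.*

*Proof.* We number coordinates from $0$.

(i) Take $R$ from Lemma 3.1 with $M=E$. Let $\delta(x,\sigma,r)$ be the distance from $(x,\sigma,r)$ to $R$, so that $0\le\delta\le r$. Define
$$g_x(\sigma,r)=\big(r,\ r\sigma,\ r\sigma^2+\delta(x,\sigma,r)\big),$$
$$K(x)=x+\frac{1-|x|}{10}\operatorname{conv}\{g_x(\sigma,r):\ \sigma\in[1,2],\ r\in[0,1]\}.$$
Since $g_x(\sigma,0)=0$ and $|g_x|<10$, we have $x\in K(x)\subset E$. The map $K$ is Lipschitz and has compact convex values.

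Consider the linear forms
$$a_s(d)=d_2-sd_1,\qquad b_s(d)=sd_0-d_1,\qquad c(d)=-d_0.$$
Let $T(x)$ be the segment of matrices $t^s=(a_s,b_s,c)$, $s\in[1,2]$. Then
$$(a_s+sb_s)\big(g_x(\sigma,r)\big)=r(\sigma-s)^2+\delta(x,\sigma,r)\ge0.\tag{3}$$

Points of $\partial E$ are solutions, because $K(x)=\{x\}$ there. Let $|x|<1$.

Suppose that $s$ is free at $x$. Then (3) vanishes only for $r=0$. If $y\in K(x)$ and $t^s(y-x)\le0$, then $(a_s+sb_s)(y-x)\le0$, which forces $y=x$. So $(x,t^s)$ is a Pareto pair.

Suppose that $s$ is not free at $x$. Then $K(x)-x$ contains a positive multiple of $(1,s,s^2)$. The matrix $t^s$ maps this vector to $(0,0,-1)$, so $(x,t^s)$ is not a Pareto pair. Lemma 3.1 now gives (i).

(ii) Take $R$ from Lemma 3.1 with $M=[0,1]$, and put
$$K=\operatorname{conv}\{(r,\ r\sigma,\ r\sigma^2+\xi'^2,\ \xi'):\ (\xi',\sigma,r)\in R\}.$$
Define $T(x)$ as before, but with $a_s(d)=d_2-sd_1-2x_3d_3$. For $x=p(\xi)$ and a generating point $y$ of $K$,
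$$(a_s+sb_s)(y-x)=r(\sigma-s)^2+(\xi'-\xi)^2.$$
If $s$ is free at $\xi$, this is positive unless $y=x$, and $(x,t^s)$ is a Pareto pair. If $s$ is not free, then $K-x$ contains a positive multiple of $(1,s,s^2,0)$, which $t^s$ maps to $(0,0,-1)$.

(iii) Replace $t^s$ by $(a_s+sb_s,\ c)$. Both arguments apply unchanged. □

The operators of Theorem 3.1 couple their rows through the parameter $s$. With one more criterion, the constraint set can enforce this coupling. The operator can then be taken to be a subdifferential.

Write the points of $\mathbb R^7$ as $(\xi,u,\rho,z)$, with $u=(u_1,\dots,u_4)$. Define the piecewise linear convex functions
$$\begin{aligned}
f_1&=-2\xi+\max_{\theta,s\in[1,2]}\theta(u_1+su_2),&
f_2&=u_3+\max_{s\in[1,2]}su_4,\\
f_3&=z-u_1-u_3+\max_{s\in[1,2]}\big(-s(u_2+u_4)\big),&
f_4&=-\rho.
\end{aligned}$$
The operator $T=\partial f_1\times\dots\times\partial f_4$ is upper semicontinuous, has compact product values, and is monotone in each row.

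**Theorem 3.2.** *Let $T$ be this operator, and put $p(\xi)=(\xi,0,0,\xi^2)$. For every analytic set $A\subset[\frac12,1]$ there is a fixed compact convex set $K\subset\mathbb R^7$, containing $p([\frac12,1])$, such that for $\xi\in[\frac12,1]$,*
$$p(\xi)\in\mathrm{Sol}\iff\xi\in A.$$

*Proof.* Take $R$ from Lemma 3.1 with $M=[\frac12,1]$. Let $K=\operatorname{conv}(K_1\cup K_2)$, where
$$\begin{aligned}
K_1&=\{(\xi',\ u,\ 0,\ \xi'^2+|u|^2):\ 0\le\xi'\le2,\ |u|\le1\},\\
K_2&=\{(\xi',\ r(\sigma^2,-\sigma,-\sigma,1),\ r,\ \xi'^2):\ (\xi',\sigma,r)\in R\}.
\end{aligned}$$

Fix $x=p(\xi)$. The elements of $T(x)$ are parametrized by $\theta,s_1,s_2,s_3\in[1,2]$. For $y=(\xi',u,\rho,z)$ and $d=y-x$ they are given by
$$\begin{aligned}
t_1d&=-2(\xi'-\xi)+\theta(u_1+s_1u_2),& t_2d&=u_3+s_2u_4,\\
t_3d&=z-\xi^2-u_1-u_3-s_3(u_2+u_4),& t_4d&=-\rho.
\end{aligned}$$
Put $L=\theta^{-1}t_1+t_2+t_3$. Then
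$$Ld=z-\xi^2-\frac2\theta(\xi'-\xi)+(s_1-s_3)u_2+(s_2-s_3)u_4.\tag{4}$$

First, we show that a Pareto pair must satisfy
$$\theta=1/\xi\quad\text{and}\quad s_1=s_2=s_3.\tag{5}$$
If (5) fails, there are numbers $\zeta,v_2,v_4$ such that
$$\gamma:=(2\xi-2/\theta)\zeta+(s_1-s_3)v_2+(s_2-s_3)v_4<0.$$
Put $v_1=2\zeta/\theta-s_1v_2$ and $v_3=-s_2v_4$. For small $\varepsilon>0$, let $y$ be the point of $K_1$ with $\xi'=\xi+\varepsilon\zeta$ and $u=\varepsilon v$. Then $t_1d=t_2d=t_4d=0$, while (4) gives
$$t_3d=Ld=\varepsilon\gamma+O(\varepsilon^2)<0.$$
So $(x,t)$ is not a Pareto pair.

Next, suppose that (5) holds, and call the common value $s$. Note that $1/\xi\in[1,2]$, so every $s\in[1,2]$ occurs. By (4),
$$Ld=(\xi'-\xi)^2+|u|^2\ \text{ on }K_1,\qquad Ld=(\xi'-\xi)^2\ \text{ on }K_2.$$
Let $y\in K$ satisfy $t(y-x)\le0$. Then $L(y-x)\le0$. Hence $y$ is a convex combination of $x$ and of points of $K_2$ with $\xi'=\xi$. At such points of $K_2$,
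$$(\theta^{-1}t_1+st_2)d=r(\sigma-s)^2.$$
Since $(\theta^{-1}t_1+st_2)(y-x)\le0$, only points with $r=0$ or $\sigma=s$ can have positive weight.

If $s$ is free at $\xi$, it follows that $y=x$, so $(x,t)$ is a Pareto pair. If $s$ is not free, $K_2$ contains a point with $\xi'=\xi$, $\sigma=s$ and $r>0$. There $td=(0,0,0,-r)$, so $(x,t)$ is not a Pareto pair. Lemma 3.1 completes the proof. □

**Remark 3.1.** The efficient set of the convex problem $\min_K(f_1,\dots,f_4)$ is a $G_\delta$ set, by Lemma 2.1 with $T=\{0\}$ and $h(y,x)=f(y)-f(x)$. The subgradient inequality shows that it contains $\mathrm{Sol}$. Thus the points whose efficiency is certified by subgradients can form a non-Borel subset of a $G_\delta$ efficient set.

We return to two criteria. The linear growth in Theorem 2.1(ii) cannot be avoided.

**Theorem 3.3.** *For every $k\ge2$ there is a problem (II) in $\mathbb R^{6k+1}$ that has no gap function of Baire class less than $k-1$. It has two criteria, a fixed compact convex constraint set, and a Lipschitz operator with compact convex values.*

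*Proof.* We first recall the standard complete sets of the Borel hierarchy. Identify the middle-third Cantor set $\mathcal C\subset[0,1]$ with $\{0,1\}^{\mathbb N_0}$, and fix a bijection $\langle\cdot,\cdot\rangle:\mathbb N_0^2\to\mathbb N_0$. Define $J:\mathcal C\to\mathcal C$ by
$$J(a)_m=1\iff a_{\langle m,i\rangle}=0\text{ for all }i.$$
Each coordinate of $J$ is the indicator of a closed set, so $J$ is of class $1$. Put
$$A_k=\{a:J^k(a)_0=1\}=\{a:J^k(a)\ge\tfrac23\}.$$

For every sequence $(P_m)$ of $\mathbf\Pi^0_k$ subsets of $\mathcal C$, there is a continuous $g:\mathcal C\to\mathcal C$ such that $J^k(g(a))_m=1$ exactly when $a\in P_m$. This is clear for $k=0$, where the sets are understood to be clopen. It follows for all $k$ by induction, because a $\mathbf\Pi^0_{k+1}$ set is the complement of a countable union of $\mathbf\Pi^0_k$ sets. Some $\mathbf\Pi^0_k$ set is not $\mathbf\Sigma^0_k$ [Kechris 1995, Theorem 22.4]. Therefore $A_k$ is not $\mathbf\Sigma^0_k$.

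Next we construct a convex set that enforces one application of $J$. For rational $c\in[0,1]$ and $\varepsilon\in(0,1]$, write the $F_\sigma$ set $\{\sigma\in\mathcal C:(J(\sigma)-c)^2<\varepsilon\}$ as a countable union of compact sets. Enumerate all the resulting triples as $(c_m,\varepsilon_m,H_m)$, $m\ge1$. Let $B\subset\mathbb R^6$ be the convex hull of the compact set consisting of $0$ and the points
$$\frac1m\big(1,\ \sigma,\ \sigma^2,\ \varepsilon_m-c_m^2,\ 2c_m,\ -1\big),\qquad m\ge1,\ \sigma\in H_m.\tag{6}$$

Let $W=\{(s,q):0\le s\le1,\ s^2\le q\le1\}$. For $(s,q)\in W$ and $b=(b_1,\dots,b_6)$ define
$$\alpha_{s,q}(b)=qb_1-2sb_2+b_3,\qquad\beta_{s,q}(b)=b_4+sb_5+qb_6.$$
At the point (6),
$$m\,\alpha_{s,q}=(\sigma-s)^2+(q-s^2)\ge0,\qquad m\,\beta_{s,q}=\varepsilon_m-(s-c_m)^2-(q-s^2).$$

We claim that, for $s\in\mathcal C$ and $(s',q')\in W$,
$$\beta_{s',q'}\ge0\text{ on }B\cap\ker\alpha_{s,s^2}\iff(s',q')=\big(J(s),J(s)^2\big).\tag{7}$$
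Indeed, $B\cap\ker\alpha_{s,s^2}$ is the convex hull of $0$ and the points (6) with $\sigma=s$. So the left side of (7) says that
$$(s'-c)^2+(q'-s'^2)\le\varepsilon\quad\text{whenever}\quad(J(s)-c)^2<\varepsilon.$$
This follows from the right side. Conversely, letting $c\to J(s)$ and $\varepsilon\to0$ gives the right side.

Finally, let $K=[0,1]\times B^k$. Write directions as $d=(d^0,d^1,\dots,d^k)$, with $d^j\in\mathbb R^6$ for $j\ge1$. If $x\in K$ has first coordinate $\xi$, let $T(x)$ consist of all operators
$$t_1d=\sum_{j=1}^k\alpha_{s_{j-1},q_{j-1}}(d^j),\qquad t_2d=\sum_{j=1}^k\beta_{s_j,q_j}(d^j),$$
where $(s_0,q_0)=(\xi,\xi^2)$, $(s_j,q_j)\in W$ for $j\ge1$, and $s_k\ge\frac23$. The values of $T$ are compact and convex, and $T$ is Lipschitz.

Let $x=(\xi,0,\dots,0)$ with $\xi\in\mathcal C$. Each summand of $t_1$ is nonnegative on $K-x$, and $0\in B$. Hence $(x,t)$ is a Pareto pair if and only if
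$$\beta_{s_j,q_j}\ge0\text{ on }B\cap\ker\alpha_{s_{j-1},q_{j-1}}\quad\text{for }j=1,\dots,k.$$
By (7) and induction, this means that $s_j=J^j(\xi)$ and $q_j=s_j^2$ for all $j$. Therefore $x\in\mathrm{Sol}$ if and only if $\xi\in A_k$.

So $\mathrm{Sol}$ is not $\mathbf\Sigma^0_k$. The zero set of a function of class at most $k-2$ is $\mathbf\Pi^0_{k-1}$, and hence $\mathbf\Sigma^0_k$. This completes the proof. □

In infinite dimensions, two criteria suffice to leave the Borel hierarchy.

**Theorem 3.4.** *In a separable infinite-dimensional Hilbert space there is a problem (II) that has no Borel gap function. It has two criteria, a fixed norm-compact convex constraint set, and a Lipschitz operator with norm-compact convex values.*

*Proof.* Let $\Sigma$ be the tree of finite sequences of positive integers, and write $\nu i$ for the children of $\nu\in\Sigma$. Let $A\subset[0,1]$ be analytic and not Borel. There are closed sets $H_\nu\subset[0,1]$ such that $\xi\in A$ exactly when $\xi\in H_\nu$ for all $\nu$ on some infinite branch [Kechris 1995, Theorem 25.7].

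Choose $1$-Lipschitz functions $g_\nu:[0,1]\to[0,1]$ with zero sets $H_\nu$, and weights $w_\nu>0$ with $\sum w_\nu\le1$. In $\mathbb R\times\ell^2(\Sigma)\times\ell^2(\Sigma)$ put
$$K=\{(\xi,u,v):\ 0\le\xi\le1,\ 0\le u_\nu,v_\nu\le w_\nu\text{ for all }\nu\}.$$
If $x$ has first coordinate $\xi$, let $T(x)$ consist of the operators acting on $d=(d_0,u,v)$ by
$$t_1d=\sum_\nu w_\nu\Big(u_\nu\sum_iw_{\nu i}\,\pi_{\nu i}-v_\nu\,g_\nu(\xi)\,\pi_\nu\Big),\qquad t_2d=-\sum_\nu w_\nu\pi_\nu u_\nu,$$
where $\pi\in[0,1]^\Sigma$ and $\pi_\varnothing=1$. The operator $t$ is affine and norm-continuous in $\pi$, and uniformly Lipschitz in $\xi$. So $K$ and $T$ have the stated properties.

Let $x=(\xi,0,0)$. Testing the coordinate directions shows that a Pareto pair must satisfy two conditions for each $\nu$ with $\pi_\nu>0$:
$$\xi\in H_\nu,\qquad\pi_{\nu i}>0\text{ for some }i.$$
Conversely, suppose that these conditions hold. Then $t_1\ge0$ on $K-x$. Moreover, $t_1d=0$ forces $u_\nu=0$ whenever $\pi_\nu>0$, and hence $t_2d=0$. So $(x,t)$ is a Pareto pair.

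The support of such a $\pi$ contains an infinite branch along which $\xi\in H_\nu$. The indicator of any such branch satisfies the two conditions. Thus $(\xi,0,0)\in\mathrm{Sol}$ if and only if $\xi\in A$. □

We now collect the finite-dimensional results.

**Corollary 3.1.** *Consider problems (II) in standard form that satisfy (A1) and (A2).*

(i) *All such problems in $\mathbb R^n$ with $l$ criteria have Borel gap functions if and only if $l=1$ or $n\le2$.*

(ii) *All those with convex-valued $T$ have Borel gap functions if and only if $l\le2$ or $n\le2$.*

(iii) *For constant $K$, statements (i) and (ii) hold with $n\le3$ in place of $n\le2$.*

(iv) *All problems with $l$ criteria and product values, in all finite dimensions, have Borel gap functions if and only if $l\le3$.*

*Proof.* Sufficiency follows from Theorems 2.1 and 2.2. For necessity, apply Theorems 3.1 and 3.2 to a non-Borel analytic set. Adding zero criteria, or embedding the problem in a larger space, does not change $\mathrm{Sol}$. □

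The obstruction is not confined to gap functions.

**Corollary 3.2.** *Consider a problem from Theorem 3.1 or 3.2 with $A$ not Borel, or the problem from Theorem 3.4. There are no Polish space $\Omega$ and Borel set $G\subset S\times\Omega$ such that*
$$x\in\mathrm{Sol}\iff(x,\omega)\in G\text{ for all }\omega\in\Omega.\tag{8}$$

*Proof.* The set $\mathrm{Sol}$ is analytic by Lemma 2.1, whose proof also applies to the compact data of Theorem 3.4. If (8) held, then $S\setminus\mathrm{Sol}$ would be the projection of a Borel set, and so would be analytic too. By Suslin's theorem [Kechris 1995, Theorem 14.11], $\mathrm{Sol}$ would be Borel. This is a contradiction. □

**Remark 3.2.** For these problems, Corollary 3.2 excludes each of the following descriptions of the Pareto solutions:

- a gap function $\inf_{\omega\in\Omega}g(x,\omega)$, with $g$ Borel;
- a set-valued gap function with Borel graph, whose values contain $0$ exactly at solutions;
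- a Minty-type condition, requiring a Borel relation among $x$, $y$ and $s$ for all $y\in K(x)$ and $s\in T(y)$;
- a theorem of the alternative, giving exactly the nonsolutions a certificate in a Polish space that is checked by a Borel condition.

By Lemma 2.1, a lower semicontinuous function does characterize the Pareto pairs $(x,t)$. What fails beyond the thresholds of Corollary 3.1 is the elimination of $t$.

**Remark 3.3.** We have not determined the least dimension in which Corollary 3.1(iv) fails for four criteria; by Theorems 2.2 and 3.2 it lies between $3$ and $7$. For two criteria, Theorems 2.1 and 3.3 determine the worst-case Baire class only up to a constant factor.
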